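# Sharp Decay Rates for Discretized Finite-Time Optimal Stabilization of Integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weng, Chitour and Mason proved that minimizing a suitable convex homogeneous cost drives the integrator chain to the origin in finite time, with a continuous control. We show that this fails once the infinite-horizon problem is discretized with a fixed step, however small. For the zero-order hold with sampled cost, and for Runge–Kutta transcriptions with invertible matrix and positive weights, we compute the best local exponential rate. For every Gauss method, an optimal trajectory that does not hit the origin decays at an exact algebraic rate and its control oscillates forever. When the state cost is a sum of powers, this applies to all but countably many initial states. For the zero-order hold with sampled cost, decay is at least exponential for chains of odd length. For even length it is algebraic on an open set of density one at the origin.

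**Keywords:** Finite-time stabilization, optimal control, direct transcription, sampling zeros, chattering.

## 1. Introduction

Homogeneity of negative degree is the standard source of finite-time stability [3]. Weng, Chitour and Mason [1, 2] obtain it for the chain of $n$ integrators by minimizing $\int_0^\infty (|u|^q/q+F(x))\,dt$, where $F$ is convex and homogeneous of degree $d$, with weights that give the dynamics degree $-\mu<0$. Their optimal trajectories reach the origin in finite time, so a long finite horizon solves the problem exactly. Their controls are continuous, from which they conclude that there is no chattering. Compact support and power decay in related variational problems were studied earlier by Bernis [4]. The optimal controls are not explicit, and in [1] they are computed by direct transcription with a fixed step. This raises the question of how far these properties extend to the discretized problem.

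Much is known about discretizing a *given* homogeneous feedback. Sampling leaves an error that scales with the step [5], the two Euler methods behave differently near the origin [6], and specially designed schemes preserve finite-time convergence [7, 8]. Here the control is instead optimized after discretization. Results such as [9, 10] concern the limit of vanishing step on a bounded horizon, and the discrete homogeneity used in [11] does not hold for the sampled chain with the weights of $F$. We know of no earlier decay estimate for the problem considered here.

Our starting point is borrowed from cheap linear-quadratic control. As the control weight vanishes, discrete closed-loop poles tend to the zeros of the plant or to their reciprocals [12, Ch. 6]. Sampling creates such zeros [13, 14], and those near $-1$ are known to cause ringing [15]. We observe that the unequal exponents which produce finite-time convergence make the discrete problem cheap near the origin. For zeros on the unit circle the cheap limit gives no decay, and the rate is then set by the terms that this limit discards.

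We consider the zero-order hold with sampled cost, and Runge–Kutta methods with invertible matrix and positive weights. For every cost allowed in [1] and every step $h$, we first express the best local exponential rate through the zeros of the scheme (Theorem 5). We then treat two critical cases.

For Gauss methods of any order, including the midpoint rule, the running cost of a trajectory that does not hit the origin has exact order $(h^2/t)^{d/\mu}$. In continuous time it has order $(T-t)^{d/\mu}$, where $T$ is the settling time. The discrete control has infinite total variation exactly when $d\le q\mu$. If $F$ is a sum of powers, only countably many trajectories hit the origin (Theorem 8).

For the zero-order hold, algebraic decay occurs if and only if $n$ is even (Theorem 10). In both critical cases, a cost designed to converge faster than a linear-quadratic regulator ends up converging more slowly.

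Section 2 sets up the discrete problems and their limit at the origin. The rates are proved in Section 3 and illustrated in Section 4. Section 5 lists what remains open.

### 1.1 Notations

The nilpotent matrix $J_n$ acts by $J_nx=(x_2,\dots,x_n,0)$. The coordinate vectors are $e_i$, and $\mathbf 1=(1,\dots,1)^\top$. We write $\lfloor y\rceil^a=|y|^a\operatorname{sgn}y$. The state at step $k$ is $x(k)$, and $x^+$ is the successor of $x$. The space of $a$-summable sequences is $l^a$.

Positive constants $c,C$ may change from line to line. They depend on the cost and the scheme, but not on the initial state or on time. The notation $f\asymp g$ means $cg\le f\le Cg$.

## 2. Problem formulation and basic results

### 2.1 Statement of the problem

Fix $n\ge1$, $q>1$, $d>0$ and $0<\mu<\frac{d(q-1)}{qn}$. For $1\le i\le n+1$ set
$$r_i=\frac dq+(n+1-i)\mu,\qquad \alpha_i=\frac d{r_i},\qquad \alpha=\alpha_1,\qquad \gamma=\frac{d}{q\mu}.$$
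Then $1<\alpha_1<\dots<\alpha_{n+1}=q$. As in [1], we assume throughout that $F:\mathbb R^n\to\mathbb R$ is $C^1$, convex and positive definite, and that $F(\epsilon^{r_1}x_1,\dots,\epsilon^{r_n}x_n)=\epsilon^dF(x)$ for $\epsilon>0$. With $x_{n+1}=u$, homogeneity gives
$$\mathcal L(x,u):=\frac{|u|^q}{q}+F(x)\asymp\sum_{i=1}^{n+1}|x_i|^{\alpha_i}.\tag{1}$$

For $\dot x=J_nx+e_nu$, the feedback minimizing $\int_0^\infty\mathcal L$ is continuous and homogeneous, and the value function $V_\infty$ has degree $d+\mu$ [1, 2]. Hence $-\dot V_\infty=\mathcal L\asymp V_\infty^{d/(d+\mu)}$, and before the settling time $T$,
$$\mathcal L(x(t),u(t))\asymp (T-t)^{d/\mu}.\tag{2}$$

Fix a step $h>0$. In both schemes below, a step uses a control $U\in\mathbb R^s$ and stage vectors $X_i=(X_i^j)_{j\le s}$ for $1\le i\le n+1$, with $X_{n+1}=U$.

**(RK)** Let $\mathcal A\in\mathbb R^{s\times s}$ be invertible, and let $b\in\mathbb R^s$ have positive entries with sum one. The Runge–Kutta transcription with one control per stage [9] is
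$$X_i=x_i\mathbf 1+h\mathcal AX_{i+1},\qquad x_i^+=x_i+h\,b^\top X_{i+1},\qquad 1\le i\le n.\tag{3}$$

**(ZOH)** The control $U=u$ is held constant for time $h$, and $x^+$ is the exact state reached. Here $s=1$, $b=1$ and $X_i=x_i^+$ for $i\le n$.

The problem $(OCP)^h$ is
$$V(x_0)=\inf_{U(\cdot)}\ h\sum_{k\ge0}\ell_k,\qquad \ell_k=\sum_{j=1}^sb_j\,\mathcal L\big(X_1^j(k),\dots,X_{n+1}^j(k)\big),\qquad x(0)=x_0.$$
For (ZOH), this cost differs from $h\sum_k\mathcal L(x(k),u(k))$ only by the constant $hF(x_0)$.

### 2.2 Preliminary results concerning $(OCP)^h$

Multiplying $d,\mu,r_i$ by a common factor does not change the problem. Multiplying $x_i$ and $X_i$ by $h^{r_i/\mu}$ turns trajectories with step $1$ into trajectories with step $h$, and multiplies $\ell_k$ by $h^{d/\mu}$. We therefore take **$h=\mu=1$ in the rest of this section, in the lemmas and in all proofs**. Then
$$r_{i+1}=r_i-1,\qquad r_{n+1}=\gamma,\qquad d>r_1>1.$$

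**Proposition 1.** *Each scheme has the form $x^+=Ax+BU$, with $A$ invertible and $(A,B)$ controllable. For every $x_0$ there is a unique minimizer. The function $V$ is convex and positive definite, and $V(x)\le C\|x\|^\alpha$ for $\|x\|\le1$. Optimal trajectories are the orbits of a continuous map $\Phi$. They tend to zero and satisfy $V(x(k))-V(x(k+1))=\ell_k$.*

**Proof.** The stage equations in (3) are solved from $i=n$ downwards, so the stages are linear in $(x,U)$. For $U=u\mathbf 1$ we get $x^+=x+\varphi(J_n)(J_nx+e_nu)$. Here $\varphi(z)=b^\top(I-z\mathcal A)^{-1}\mathbf 1$ for (RK), and $\varphi(z)=(e^z-1)/z$ for (ZOH). Since $\varphi(0)=1$, the matrix $A$ is unipotent, and the vectors
$$(A-I)^k\varphi(J_n)e_n=\varphi(J_n)^{k+1}e_{n-k},\qquad 0\le k<n,$$
form a basis. Thus a control depending linearly on $x_0$ reaches zero in $n$ steps, and (1) gives the bound on $V$.

Existence follows by diagonal extraction and Fatou's lemma. Uniqueness follows from strict convexity in the control. The stage cost is convex in $(x,U)$ and vanishes only at $(0,0)$. Hence $V$ is convex and positive definite, and $\ell_k\to0$ forces $x(k)\to0$. The minimizer in Bellman's equation is unique and locally bounded, so it is continuous. $\square$

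We denote by $\Omega$ a sublevel set $\{V<\eta\}$, with $\eta$ as small as needed. It is an open, $\Phi$-invariant neighborhood of zero.

We shall also use the following fact about positive sequences, where both inequalities are meant for large $k$:
$$v_k-v_{k+1}\ge c\,v_k^{d/(d-1)}\quad\Longrightarrow\quad v_k\le Ck^{1-d}.\tag{4}$$
Indeed, by convexity of $v\mapsto v^{-1/(d-1)}$, the increments of $v_k^{-1/(d-1)}$ are at least $c/(d-1)$.

### 2.3 The zeros of a scheme

Near the origin the dominant term in (1) is the first, so we set $Y=X_1$. Up to a linear function of $x$, it equals $\mathcal A^nU$ for (RK) and $U/n!$ for (ZOH). We may thus use $Y$ as the input:
$$x^+=Mx+GY,\qquad (M,G)\text{ controllable}.$$
The eigenvalues of $M$ are called the *zeros* of the scheme. Write $\ell(x,Y)$ for the stage cost. By (1),
$$c\|Y\|^\alpha\le\ell(x,Y)\le C\big(\|Y\|^\alpha+\|x\|^{\alpha_2}\big),\tag{5}$$
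where the upper bound holds on bounded sets.

Moreover, $\epsilon^{-\alpha}\mathcal L(\epsilon\zeta)=\mathcal L\big((\epsilon^{1-r_i/r_1}\zeta_i)_i\big)$. Therefore, locally uniformly as $\epsilon\to0$,
$$\epsilon^{-\alpha}\ell(\epsilon x,\epsilon Y)\to f(Y):=\sum_jb_jF(Y^je_1).\tag{6}$$
Since $F(ye_1)=F(\operatorname{sgn}(y)e_1)|y|^\alpha$, the function $f$ is strictly convex, $\nabla f$ is a bijection of $\mathbb R^s$, and $\|\nabla f(Y)\|\asymp\|Y\|^{\alpha-1}$.

For (RK), the stability function $R(z)=1+z\varphi(z)$ expands at infinity as
$$R(z)=\rho+\kappa/z+O(z^{-2}),\qquad \rho=1-b^\top\mathcal A^{-1}\mathbf 1,\qquad\kappa=-b^\top\mathcal A^{-2}\mathbf 1.$$
The Gauss and Radau IIA methods belong to (RK) and are A-stable, that is, $|R(z)|\le1$ for $\operatorname{Re}z\le0$. They have $\rho=(-1)^s$ and $\rho=0$, respectively [16, Ch. IV].

**Lemma 2.**

1. *For (RK), $M$ is lower triangular, with diagonal entries $\rho$ and first subdiagonal entries $\kappa$. If the method is A-stable and $|\rho|=1$, then $\kappa\ne0$.*
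2. *For (ZOH), the zeros are simple, real and nonpositive. They include $0$, and they include $-1$ if and only if $n$ is even.*

**Proof.** Solving (3) upwards gives
$$X_{i+1}=\mathcal A^{-i}Y-\sum_{l=1}^ix_l\,\mathcal A^{-(i-l+1)}\mathbf 1,\tag{7}$$
and $x_i^+=x_i+b^\top X_{i+1}$ gives the form of $M$. Suppose $|\rho|=1$ and $\kappa=0$. As $R$ is not constant, $R(z)/\rho=1+az^{-m}+O(z^{-m-1})$ with $a\neq0$ and $m\ge2$. Some ray in the closed left half-plane has $az^{-m}>0$. Then $|R|>1$ far out on this ray, which excludes A-stability.

For (ZOH) we use a classical result [13, 14]:
$$e_1^\top(zI-A)^{-1}B=\frac{Q_n(z)}{n!\,(z-1)^n},$$
where the Euler–Frobenius polynomial $Q_n$ has degree $n-1$, and its roots are simple, negative and invariant under $\lambda\mapsto1/\lambda$. Since $M=A-n!\,Be_1^\top A$, the determinant formula for rank-one perturbations gives $\det(zI-M)=zQ_n(z)$. The roots of $Q_n$ other than $-1$ come in pairs, which proves Item 2. $\square$

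### 2.4 The limit problem at the origin

Split $x=(x',x'')$, $M=\operatorname{diag}(M_0,M_1)$ and $G=(G_0,G_1)$, so that the spectrum of $M_0$ lies in the closed unit disc and that of $M_1$ lies outside it. Either block may be absent. Every bounded trajectory satisfies
$$x''(0)=\Gamma Y:=-\sum_{k\ge0}M_1^{-k-1}G_1Y(k).\tag{8}$$
The *limit problem* is to minimize $\sum_kf(Y(k))$ over $Y\in l^\alpha$, subject to (8).

**Lemma 3.** *The limit problem has a unique solution $Y^*$, which depends only on $x''(0)$. The associated trajectories $x^*$ are the orbits of a positively homogeneous map of degree one. There is a vector $\pi$ such that, for all $k\ge0$,*
$$c\|Y^*(k)\|\le\|x^{*\prime\prime}(k)\|\asymp\|(M_1^\top)^{-k}\pi\|^{1/(\alpha-1)}.\tag{9}$$
*Every $\pi$ arises from some $x''(0)$.*

**Proof.** The map $\Gamma$ is bounded, and it is onto by controllability. The cost is strictly convex and comparable to $\|Y\|_{l^\alpha}^\alpha$. Hence there is a unique minimizer, and $\|Y^*\|_{l^\alpha}\asymp\|x''(0)\|$. It is characterized by (8) and the Lagrange condition
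$$\nabla f(Y^*(k))=G_1^\top(M_1^\top)^{-k-1}\pi.$$
Conversely, any $\pi$ defines $Y^*$ by this formula, and then $x''(0)$ by (8). The right-hand side defines an injective linear map from $\pi$ to $l^{\alpha/(\alpha-1)}$, so $\|Y^*\|_{l^\alpha}^{\alpha-1}\asymp\|\pi\|$. Finally, $Y^*(k+\cdot)$ satisfies the same conditions from $x^*(k)$, with multiplier $(M_1^\top)^{-k}\pi$. $\square$

The first step of the next proof is an $l^\alpha$ version of null controllability with vanishing energy [17].

**Lemma 4.** *Let $\epsilon_m\to0^+$ and $x_0^m/\epsilon_m\to\bar x$. Let $(x^m,Y^m)$ be optimal for $(OCP)^h$ from $x_0^m$, and let $(x^*,Y^*)$ solve the limit problem from $\bar x$. Then $(x^m(k),Y^m(k))/\epsilon_m\to(x^*(k),Y^*(k))$ for every $k$.*

**Proof.** We first show that the finitely supported inputs steering $0$ to $0$ are dense in $\ker\Gamma$. Let $\phi\in l^{\alpha/(\alpha-1)}$ annihilate them. By controllability, for each $K\ge n$ there is a unique $p_K$ with
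$$\phi(k)=G^\top(M^\top)^{K-1-k}p_K,\qquad 0\le k<K.$$
It is a fixed linear function of $\phi(K-n),\dots,\phi(K-1)$, so $p_K\to0$. Uniqueness gives $p_K=(M^\top)^jp_{K+j}$.

Letting $j\to\infty$ shows that $p_K$ has no component for eigenvalues of modulus less than one. It has none for eigenvalues of modulus one either, because on that spectral subspace $(M^\top)^{-j}p\to0$ forces $p=0$. Thus $\phi(k)=G_1^\top(M_1^\top)^{-k-1}\pi$ for some $\pi$, and $\phi$ annihilates $\ker\Gamma$. Density follows from the Hahn–Banach theorem.

Consequently, $Y^*$ is an $l^\alpha$ limit of finitely supported inputs steering $\bar x$ to zero. After a correction of size $o(1)$ on $n$ steps, each of them steers $x_0^m/\epsilon_m$ to zero. By (6),
$$\limsup_m\epsilon_m^{-\alpha}V(x_0^m)\le\sum_kf(Y^*(k)).$$
By (5), $Y^m/\epsilon_m$ is then bounded in $l^\alpha$. Any weak limit point satisfies (8) for $\bar x$. By (6) and Fatou's lemma its cost is at most that of $Y^*$, so it equals $Y^*$. $\square$

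## 3. Main results

### 3.1 The best exponential rate

Define
$$\Lambda=\max_{\lambda\text{ zero}}\ \min\big\{|\lambda|,\ |\lambda|^{-1/(\alpha-1)}\big\},\qquad a_k=\limsup_{x\to0}\frac{\|\Phi^k(x)\|}{\|x\|},$$
where the zero $\lambda=0$ contributes $0$. The number $\Lambda\in[0,1]$ does not depend on $h$, and it depends on the cost only through $\alpha$.

**Theorem 5.** *Let $h>0$.*

1. *For (RK) and (ZOH), $a_k\ge\Lambda^k$ for all $k\ge1$, and $a_k^{1/k}\to\Lambda$. Every optimal trajectory satisfies $\limsup_k\|x(k)\|^{1/k}\le\Lambda$.*
2. *For (RK) with $\rho\ne0$, no optimal trajectory starting in a sufficiently small punctured neighborhood of zero reaches zero. Every optimal trajectory that does not reach zero satisfies $\|x(k)\|^{1/k}\to\Lambda$.*
3. *For (ZOH), no optimal trajectory with $x_0\neq0$ reaches zero.*

**Proof.** The argument works in any norm, so the reduction to $h=1$ is harmless. Define $\underline a_k$ like $a_k$, with $\liminf$ in place of $\limsup$. By Lemma 4, $a_k$ and $\underline a_k$ are the supremum and infimum of $\|x^*(k)\|$ over $\|x^*(0)\|=1$.

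For $\theta>\Lambda$, formula (9) and variation of constants for $x'$ give $a_k\le C_\theta(k+1)\theta^k$. Taking $x''(0)=0$ gives $a_k\ge c\|M_0^k\|$. Taking $x'(0)=0$ and $\pi$ arbitrary gives $a_k\ge c\|M_1^{-k}\|^{1/(\alpha-1)}$. Hence $a_k^{1/k}\to\Lambda$. By Lemma 3 the sequence $a_k$ is submultiplicative, so $\Lambda=\inf_ka_k^{1/k}$.

Consider a trajectory that never vanishes. It tends to zero, so looking at each residue class modulo $K$ gives
$$\underline a_K^{1/K}\le\liminf_k\|x(k)\|^{1/k}\le\limsup_k\|x(k)\|^{1/k}\le a_K^{1/K}.$$
This proves Item 1.

For (RK), the only zero is $\rho$. If $0<|\rho|\le1$, then $x^*(k)=M^kx^*(0)$ and $\underline a_k\ge\|M^{-k}\|^{-1}$. If $|\rho|>1$, then (9) gives $\underline a_k\ge c\|M^k\|^{-1/(\alpha-1)}$. In both cases $\underline a_k^{1/k}\to\Lambda$. Also $\underline a_1>0$, so $\Omega\setminus\{0\}$ is invariant. This proves Item 2.

For (ZOH), the optimal $u$ minimizes $|u|^q/q+(F+V)(Ax+Bu)$. The function $F+V$ is $O(\|\cdot\|^\alpha)$ near zero, so its derivative at zero vanishes. If $\Phi(x)=0$, stationarity gives $u=0$, and hence $x=0$. $\square$

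### 3.2 Algebraic decay and chattering for Gauss methods

Under (RK), the nodal value $x_i$ turns out to carry the weight $r_{i+1}$ instead of $r_i$. Accordingly, set
$$N(x)=\max_{1\le i\le n}|x_i|^{1/r_{i+1}}.$$
On bounded sets,
$$\ell(x,Y)\asymp\sigma^d,\qquad \sigma:=\max\big\{N(x),\|Y\|^{1/r_1}\big\}.\tag{10}$$
Indeed, (7) gives $\|X_i\|\le C\sigma^{r_i}$ because the weights decrease, so $\ell\le C\sigma^d$. Conversely, (1) gives $\|X_i\|\le C\ell^{r_i/d}$, and then $x_i\mathbf 1=X_i-\mathcal AX_{i+1}$ gives $|x_i|\le C\ell^{r_{i+1}/d}$.

**Lemma 6.** *Assume (RK) with $|\rho|=1$ and $\kappa\ne0$. Let $x\ne0$ be small, let $\nu=N(x)$, and let $Y$ be the optimal input at $x$. Then*
$$V(x)\le C\nu^{d-1},\qquad\|Y\|\le C\nu^{r_1},\qquad\ell(x,Y)\asymp\nu^d.$$

**Proof.** We construct a competitor with inputs $w_0\mathcal A\mathbf 1$, where $w_0\in\mathbb R$. Put $g=G\mathcal A\mathbf 1$, whose first entry is $b^\top\mathbf 1=1$. Since $\kappa\ne0$, the formula $x=\sum_{i=1}^nw_i(M-\rho I)^{i-1}g$ is an invertible lower triangular change of coordinates. Thus $N(w)\asymp N(x)$ on bounded sets.

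The dynamics become $w_i^+=\rho w_i+w_{i-1}$. For $v_i(k)=\rho^{k+i}w_i(k)$ they read
$$v_i(k+1)-v_i(k)=v_{i-1}(k),\qquad1\le i\le n.$$
A trajectory is therefore determined by the sequence $v_n$. It starts at $x$ if $v_n$ agrees on $\{0,\dots,n-1\}$ with
$$P(t)=\sum_{j=0}^{n-1}\binom tj v_{n-j}(0),\qquad\text{where }|v_{n-j}(0)|\le C\nu^{\gamma+j}.$$

Fix a smooth function $\chi$ equal to $1$ on $(-\infty,n]$ and to $0$ on $[n+1,\infty)$. Take $v_n(k)=P(k)\chi(\nu k)$. For $0\le j\le n$, the $j$th derivative of $P(t)\chi(\nu t)$ is $O(\nu^{\gamma+j})$ on $t\ge0$. The same bound follows for the $j$th difference $v_{n-j}$. By (10), each step costs at most $C\nu^d$, and only $O(1/\nu)$ steps have nonzero cost. Hence $V(x)\le C\nu^{d-1}$.

Now let $p$ be a subgradient of $V$ at $Mx$. The points $Mx\pm\nu^{r_{i+1}}e_i$ have $N\le C\nu$, so
$$\pm\nu^{r_{i+1}}p_i\le V(Mx\pm\nu^{r_{i+1}}e_i)\le C\nu^{d-1}.$$
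Thus $|p_i|\le C\nu^{d-r_i}\le C\nu^{d-r_1}$. Comparing $Y$ with the zero input in Bellman's equation gives
$$c\|Y\|^\alpha\le\ell(x,0)+V(Mx)-V(Mx+GY)\le C\nu^d+C\nu^{d-r_1}\|Y\|.$$
Since $\alpha=d/r_1>1$, this yields $\|Y\|\le C\nu^{r_1}$. The last claim follows from (10). $\square$

The next lemma covers the costs used in the simulations of [1].

**Lemma 7.** *Assume (RK), and let $F(x)=\sum_ic_i|x_i|^{\alpha_i}$ with $c_i>0$. Then at most countably many initial states have an optimal trajectory that reaches zero.*

**Proof.** Write $\hat\ell(x,U)$ for the stage cost in the variables $(x,U)$, and suppose $x(K)=0$. The first $K$ controls minimize $\sum_{k<K}\hat\ell(x(k),U(k))+V(x(K))$, and $\nabla V(0)=0$. Hence, with $p(K)=0$,
$$p(k)=A^\top p(k+1)+\nabla_x\hat\ell(x(k),U(k)),\qquad \nabla_U\hat\ell(x(k),U(k))=-B^\top p(k+1).\tag{11}$$
Given $(x(k+1),p(k+1))$, the control $U=U(k)$ determines $x(k)=A^{-1}(x(k+1)-BU)$ and then $p(k)$. By backward induction from $(0,0)$, it suffices to show that there are at most countably many choices for $U$.

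The stages satisfy two sets of equations with fixed coefficients:

- each $X_i^j$ with $i\le n$ is an affine function of $U$;
- by (11), each $\lfloor U^j\rceil^{q-1}$ is an affine function of the numbers $\lfloor X_i^l\rceil^{\alpha_i-1}$ with $i\le n$.

Fix the signs $\sigma_i^j\in\{-1,0,1\}$ of all $X_i^j$, $i\le n+1$. For each nonzero sign, introduce a variable $w_i^j$ and substitute
$$X_i^j=\sigma_i^je^{w_i^j},\qquad\lfloor X_i^j\rceil^{\alpha_i-1}=\sigma_i^je^{(\alpha_i-1)w_i^j}.$$
The equations are entire in $w$. Their complex solutions therefore form a closed analytic set $Z\subset\mathbb C^m$.

On $Z$ we have $\|X_i\|\le C'(1+\|U\|)$ and $\|U\|^{q-1}\le C'(1+\|U\|)^{\alpha_n-1}$, where $C'$ depends on $(x(k+1),p(k+1))$. Since $\alpha_n<q$, all stages are bounded on $Z$. So there is a number $H$ with $\operatorname{Re}w_i^j\le H-1$ on $Z$ for all $i,j$.

The function $\psi(w)=\prod(H-w_i^j)^{-1}$ is holomorphic near $Z$ and does not vanish. Each factor has modulus at most one on $Z$, so $\psi$ tends to zero at infinity in $Z$. Thus $|\psi|$ attains its maximum on each irreducible component of $Z$. By the maximum principle, $\psi$ is constant on that component, which must then be compact. A compact irreducible analytic subset of $\mathbb C^m$ is a point (see [18] for both facts). Hence $Z$ is discrete, and so it is countable. $\square$

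**Theorem 8.** *Consider (RK) with $|\rho|=1$ and $\kappa\neq0$, for instance any Gauss method. Let $h>0$, and let $\mathcal S$ be the set of initial states whose optimal trajectory does not reach zero. There are $c,C>0$, independent of $h$, such that the following hold.*

1. *For $x_0\in\mathcal S$ and all large $k$, with $t_k=kh$,*
$$c\,(h^2/t_k)^{d/\mu}\le\ell_k\le C\,(h^2/t_k)^{d/\mu}.$$
2. *For $x_0\in\mathcal S$ and all large $k$, the list $U^1(k),\dots,U^s(k),\dots,U^1(2k),\dots,U^s(2k)$ has at least $ck$ sign changes. Its total variation and the sum of its absolute values both lie between $ch^\gamma k^{1-\gamma}$ and $Ch^\gamma k^{1-\gamma}$. In particular, the whole control sequence has infinite total variation if and only if $d\le q\mu$.*
3. *The set $\mathcal S$ is open and contains a punctured neighborhood of zero. If $F(x)=\sum_ic_i|x_i|^{\alpha_i}$, its complement is at most countable.*

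**Proof.** Item 3 follows from Theorem 5, the continuity of $\Phi$ and Lemma 7.

Let $x_0\in\mathcal S$ and $\nu_k=N(x(k))$. Once the trajectory is in $\Omega$, Lemmas 2 and 6 give, with $\nu=N(x)$,
$$x_i^+-\rho x_i=O(\nu^{r_i})\quad(i\ge1),\qquad x_i^+-\rho x_i=\kappa x_{i-1}+O(\nu^{r_{i-1}})\quad(i\ge2).\tag{12}$$
Since $r_i=r_{i+1}+1$, the first relation gives $|\nu_{k+1}-\nu_k|\le C\nu_k^2$. Thus $1/\nu_k$ has bounded increments, and $\nu_k\ge c/k$ for large $k$. It also follows that
$$V(x(k))\ge c\sum_{j\ge0}(\nu_k^{-1}+Cj)^{-d}\ge c\,\nu_k^{d-1}.$$
On the other hand, Lemma 6 gives $\ell_k\ge c\nu_k^d\ge cV(x(k))^{d/(d-1)}$. By (4), $V(x(k))\le Ck^{1-d}$, so $\nu_k\le C/k$. Hence $\ell_k\asymp k^{-d}$, which is Item 1 after rescaling.

For Item 2, put $y_i(j)=\rho^jx_i(j)$ for $k\le j\le2k$. Call the index $i$ *large* if $|y_i(j)|\ge ck^{-r_{i+1}}$ for some such $j$. The constant $c$ will decrease at most $n$ times in the argument. Some index is large, because $\nu_k\ge c/k$.

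By (12), the increments of $y_i$ are $O(k^{-r_{i+1}-1})$. So if $i$ is large, then $y_i$ keeps its sign and half its size on a subinterval of $[k,2k]$ of length $ck$. If also $i<n$, we sum the second relation of (12), for the index $i+1$, over this subinterval. This shows that $y_{i+1}$ changes by at least
$$ck^{1-r_{i+1}}-Ck^{1-r_i}\ge ck^{-r_{i+2}}.$$
Thus $i+1$ is large, and by induction $n$ is large. Hence $y_n$ has constant sign and $|y_n|\ge ck^{-\gamma}$ on a subinterval of length $ck$.

Let $a=\mathcal A^{-1}\mathbf 1\ne0$. By (7),
$$U(j)=-\rho^jy_n(j)\,a+O(k^{-\gamma-1}).$$
If $\rho=-1$, the leading term alternates in sign. If $\rho=1$, then $b^\top a=0$, so $a$ has entries of both signs. In either case, any two consecutive steps of the subinterval contain a control value above $ck^{-\gamma}$ and one below $-ck^{-\gamma}$. This gives the lower bounds. The upper bounds follow from $\|U(j)\|\le Ck^{-\gamma}$. Summing over dyadic blocks gives the last assertion. $\square$

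**Remark 9.**

(i) For the midpoint rule ($s=1$, $\mathcal A=1/2$) with $h=2$, the stages satisfy $X_i(k+1)-X_i(k)=X_{i+1}(k+1)+X_{i+1}(k)$. These equations are invariant under $X_i(k)\mapsto(-1)^kX_{n+2-i}(k)$. Alternating trajectories therefore see the exponents of (1) in reverse order. This explains why $T-t$ in (2) turns into $h^2/t$.

(ii) Consider the trapezoidal rule $z(k+1)=z(k)+\frac h2(v(k)+v(k+1))$, where $v=J_nz+e_nu$, with trapezoidal cost. Then $x(k)=z(k)+\frac h2v(k)$ follows the midpoint rule with stage $(z(k+1),u(k+1))$. So Items 1 and 2 also apply to optimal trapezoidal trajectories that are not eventually zero.

(iii) For $x_0\in\mathcal S$, no finite horizon is exact, in contrast with [1, Section 3.1]. Truncating the optimal trajectory shows that the value for a large horizon $T$ is below $V(x_0)$ by at least $ch^{2d/\mu}T^{1-d/\mu}$.

(iv) If $\rho=0$, as for Radau IIA, the decay is at least doubly exponential. Take $h=\mu=1$. Since $M$ is nilpotent, the zero input and (10) give $V\le CN^d$ near zero. Hence $\|Y\|\le CN^{r_1}$ and $|x_i^+|\le CN^{r_i}$, so $N(\Phi(x))\le CN(x)^{r_1/r_2}$.

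### 3.3 Zero-order hold and the parity of the chain

**Theorem 10.** *Consider (ZOH) with $h>0$.*

1. *If $n$ is odd, then $\Lambda<1$, and every optimal trajectory decays at least exponentially. Moreover, $\Lambda>0$ when $n\geq3$.*
2. *If $n$ is even, there is an open set $\mathcal S$ of Lebesgue density one at the origin such that, for $x_0\in\mathcal S$ and all large $k$,*
$$\|x(k)\|\asymp|u(k)|\asymp k^{-r_2/\mu},\qquad u(k)u(k+1)<0,$$
*with constants depending on $h$. All other optimal trajectories decay at least exponentially.*

**Proof.** Item 1 follows from Lemma 2 and Theorem 5. Let $n$ be even.

*Step 1: coordinates.* The zeros are real and simple, and $(M,G)$ is controllable. So there are linear coordinates $\xi_\lambda$, one for each zero, with $\xi_\lambda^+=\lambda\xi_\lambda+Y$. Let $\xi=\xi_{-1}$, and let $z$ collect the other coordinates. Since $0$ is a zero, $Y(k)$ is an entry of $z(k+1)$.

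Let $g$ be the state with $\xi=1$ and $z=0$, and let $u_g$ be the control giving $Y=0$ at $g$. This control steers $g$ to $-g$. The first component $P$ of the corresponding continuous trajectory is a polynomial with $P^{(n)}=u_g$ and $P^{(i)}(1)=-P^{(i)}(0)$ for $i<n$. Therefore $P(t+1)+P(t)=2u_gt^n/n!$, which means that $P=u_gE_n/n!$ for the Euler polynomial $E_n$. As $g\ne0$, we get $u_g\ne0$. Also, $E_n'(0)$ equals $-2(2^n-1)$ times the $n$th Bernoulli number, which is nonzero for even $n$. Hence $g_2\ne0$.

*Step 2: a bound on $V$.* Put $\beta=(d-1)/r_2$. Then $\beta>\alpha$, because $d>r_1$. We claim that in $\Omega$,
$$V(x)\le C\big(\|z\|^\alpha+|\xi|^\beta\big).\tag{13}$$
By convexity, $2V(x)\le V(2\xi g)+V(2x-2\xi g)$. The last term is at most $C\|z\|^\alpha$, so it suffices to treat $x=\xi g$ with $\xi\neq0$.

Take a trajectory $(\bar x,\bar Y)$ from $g$ that vanishes for $k\ge n$. Extend it to $k<0$ by $\bar x(k)=(-1)^kg$ and $\bar Y(k)=0$. With $K=\lceil|\xi|^{-1/r_2}\rceil$, define
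$$(x,Y)(k)=\frac\xi K\sum_{j=0}^{K-1}(-1)^j(\bar x,\bar Y)(k-j).$$
This trajectory starts at $\xi g$ and vanishes for $k\ge K+n$. It satisfies $\|x(k)\|\le C|\xi|$ and $|Y(k)|\le C|\xi|/K$. By (5), each step costs at most $C|\xi|^{d/r_2}$, which proves (13).

Now consider an optimal trajectory in $\Omega$. Solve the equations for $z$ forwards when $|\lambda|<1$ and backwards when $|\lambda|>1$. Young's convolution inequality, (5) and (13) give
$$S_k:=\sum_{j\ge k}\|z(j)\|^\alpha\le C\big(\|z(k)\|^\alpha+|\xi(k)|^\beta\big).\tag{14}$$
Let $\mathcal C=\{x\in\Omega:\|z\|^\alpha<|\xi|^\beta\}$. Let $\mathcal S$ be the open set of initial states whose trajectory meets $\mathcal C$.

*Step 3: trajectories that meet $\mathcal C$.* Write $\tau_j=|\xi(j)|^{-1/r_2}$. Suppose $x(k)\in\mathcal C$, so that $S_k\le C|\xi(k)|^\beta=C\tau_k^{1-d}$. Let $m=\lceil\epsilon\tau_k\rceil$, where $\epsilon$ is chosen small and then $\Omega$ is shrunk to make $m$ large. By Hölder's inequality,
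$$\sum_{j=k}^{k+2m-1}|Y(j)|\le(2m)^{1-1/\alpha}S_k^{1/\alpha}\le C\epsilon^{1-1/\alpha}\tau_k^{1-r_1}\le\tfrac12|\xi(k)|.$$
Hence $\frac12\le|\xi(j)/\xi(k)|\le\frac32$ for $k\le j\le k+2m$. Moreover, some $k'\in(k+m,k+2m]$ satisfies
$$\|z(k')\|^\alpha\le S_k/m<|\xi(k')|^\beta,$$
that is, $x(k')\in\mathcal C$.

Repeating this argument divides all later times into consecutive blocks. If $j$ lies in a block, then $\tau$ is comparable to $\tau_j$ on that block and the adjacent ones, and so are their lengths. The preceding block lies in $[0,j]$, so $\tau_j\le Cj$ for large $j$.

On every block we also have $S_j\le C|\xi(j)|^\beta$. Since $\beta>\alpha$, both $z(j)$ and $Y(j)$ are $o(\xi(j))$. Therefore
$$x(j)=\xi(j)(g+o(1)),\qquad u(j)=\xi(j)(u_g+o(1)),\qquad\xi(j+1)=-\xi(j)(1+o(1)).\tag{15}$$
Because $g_2\ne0$, (1) gives $\ell_j\ge c|x_2(j+1)|^{\alpha_2}\ge c\tau_j^{-d}$ for large $j$. Summing this over the next block, and using (13), we obtain $V(x(j))\asymp\tau_j^{1-d}$. Now (4) gives $\tau_j\ge cj$. Thus $|\xi(j)|\asymp j^{-r_2}$, and (15) proves the assertions for $x_0\in\mathcal S$.

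*Step 4: the other trajectories.* Let $x_0\in\Omega\setminus\mathcal S$. By (14), $S_k\le C\|z(k)\|^\alpha=C(S_k-S_{k+1})$. Hence $\|z(k)\|\le C\theta^k\|z(0)\|$ for a fixed $\theta<1$. Since $\xi(k)\to0$, we also have
$$\xi(k)=\sum_{j\ge0}(-1)^jY(k+j).\tag{16}$$
So the whole state decays exponentially.

Let $\mathcal T$ be the closed set of all limits of $x_0^m/\epsilon_m$, where $x_0^m\notin\mathcal S$ and $\epsilon_m\to0^+$. By Lemma 4 and the uniform exponential bound, we can pass to the limit in (16). This gives $\xi=\sum_j(-1)^jY^*(j)$ on $\mathcal T$. The right-hand side depends only on $z$, by Lemma 3. So $\mathcal T$ meets each line parallel to $g$ at most once, and it has measure zero.

If $y\notin\mathcal T$, then $\epsilon y\in\mathcal S$ for all small $\epsilon>0$. Dominated convergence now shows that $\mathcal S$ has density one at the origin. $\square$

### 3.4 Sampled controls with the exact cost

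Evaluating the cost exactly does not restore finite-time convergence.

**Proposition 11.** *Let $h>0$, and minimize $\int_0^\infty\mathcal L$ over controls that are constant on each interval $[kh,(k+1)h)$. There is $c_h>0$ such that optimal trajectories starting near zero satisfy $\|x(kh)\|\ge c_h^k\|x_0\|$ for all $k$.*

**Proof.** Proposition 1 holds with the same proof. It suffices to show that $\|\Phi(x)\|\ge c\|x\|$ near zero. Suppose not. Then there are states $x^m$ with $\epsilon_m=\|x^m\|\to0$ and $\Phi(x^m)=o(\epsilon_m)$. Let $u^m$ be their first optimal controls. Along a subsequence, $(x^m,u^m)/\epsilon_m\to(\bar x,\bar u)$, with $\|\bar x\|=1$ and $A\bar x+B\bar u=0$. Thus $\bar u\ne0$, and the first component of the corresponding trajectory is $P(t)=\bar u(t-1)^n/n!$.

Compare $u^m$ with $u^m+\epsilon_mv$ in Bellman's equation, divide by $\epsilon_m^\alpha$, and pass to the limit as in (6). For every $v\in\mathbb R$,
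$$\int_0^1F(P(t)e_1)\,dt\le\int_0^1F\big((P(t)+vt^n/n!)e_1\big)\,dt+C|v|^\alpha.$$
Since $\alpha>1$, this implies $\int_0^1\partial_1F(P(t)e_1)\,t^n\,dt=0$. But the integrand has the sign of $P$, which is constant and nonzero on $(0,1)$. This is a contradiction. $\square$

## 4. Examples

The following examples are consequences of the theorems and involve no numerical computation.

**The square-root feedback.** Take $n=1$, $q=d=3$, $\mu=1$ and $F(x)=\frac23|x|^{3/2}$. The continuous optimal loop is $\dot x=-\lfloor x\rceil^{1/2}$. It stops at time $2|x_0|^{1/2}$, and its control is monotone. Here $d=q\mu$. So for every Gauss method, every $h$ and all but countably many $x_0$, the discrete optimal control has infinite total variation and is not absolutely summable.

Exceptional states do exist. For the midpoint rule and $x_0=h^2/2$, the control $u=-h/2$ reaches zero in one step. It satisfies the stationarity condition $\lfloor u\rceil^2+\frac h2\lfloor x_0+hu/2\rceil^{1/2}=0$, so it is optimal by convexity.

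**The triple integrator.** Under (ZOH) the zeros are $0$ and $-2\pm\sqrt3$. Hence $\Lambda=(2-\sqrt3)^{\min\{1,\,1/(\alpha-1)\}}$. No admissible cost and no step size gives a local worst-case rate below $2-\sqrt3\approx0.268$ per step.

**The example of [1].** There $n=6$, $q=2$, $d=3$, $\mu=0.2$, and $F$ is a sum of powers. Under any Gauss method, $\ell_k\asymp(h^2/t_k)^{15}$ for large $k$, for all but countably many initial states. Under (ZOH), $\|x(k)\|\asymp k^{-25/2}$ on a set of density one at the origin.

These tails lie in a region $|x_i|\le Ch^{r_i/\mu}$ that shrinks with the step. They therefore do not contradict the plots in [1] or convergence as $h\to0$.

## 5. Conclusion

For the schemes studied here, the local convergence rate of the discretized problem is determined by the zeros of the scheme and the exponents of the cost. Gauss methods of every order, and the zero-order hold with sampled cost on chains of even length, produce algebraic decay with persistent oscillation. Radau IIA methods keep at least doubly exponential decay.

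Three questions remain open:

- Does the set $\mathcal S$ in Theorem 10 have full measure?
- Does Lemma 7 extend to every admissible $F$?
- What are the rates for general Runge–Kutta methods with singular matrix?

## References

[1] W. Weng, Y. Chitour, P. Mason. An optimal control approach to finite-time stabilization of linear systems. arXiv:2610.13451, 2026.

[2] W. Weng, Y. Chitour, P. Mason. Finite-time stabilization of linear systems via optimal control. arXiv:2607.22191, 2026.

[3] S. P. Bhat, D. S. Bernstein. Geometric homogeneity with applications to finite-time stability. *Math. Control Signals Systems* 17, 2005.

[4] F. Bernis. Asymptotic rates of decay for some nonlinear ordinary differential equations and variational problems of arbitrary order. *Ann. Fac. Sci. Toulouse Math.* (5) 6, 121–151, 1984.

[5] A. Levant. Homogeneity approach to high-order sliding mode design. *Automatica* 41, 2005.

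[6] D. Efimov, A. Polyakov, A. Levant, W. Perruquetti. Realization and discretization of asymptotically stable homogeneous systems. *IEEE Trans. Automat. Control* 62, 2017.

[7] A. Polyakov, D. Efimov, B. Brogliato. Consistent discretization of finite-time and fixed-time stable systems. *SIAM J. Control Optim.* 57, 2019.

[8] A. Polyakov, D. Efimov, X. Ping. Consistent discretization of finite/fixed-time controllers. arXiv:2207.03235, 2022.

[9] W. W. Hager. Runge–Kutta methods in optimal control and the transformed adjoint system. *Numer. Math.* 87, 2000.

[10] L. Bourdin, E. Trélat. Linear-quadratic optimal sampled-data control problems: convergence result and Riccati theory. arXiv:1604.06350, 2016.

[11] M. Granzotto, R. Postoyan, L. Buşoniu, D. Nešić, J. Daafouz. Exploiting homogeneity for the optimal control of discrete-time systems: application to value iteration. arXiv:2109.11088, 2021.

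[12] H. Kwakernaak, R. Sivan. *Linear Optimal Control Systems*. Wiley, 1972.

[13] K. J. Åström, P. Hagander, J. Sternby. Zeros of sampled systems. *Automatica* 20, 1984.

[14] S. R. Weller, W. Moran, B. Ninness, A. D. Pollington. Sampling zeros and the Euler–Frobenius polynomials. *IEEE Trans. Automat. Control* 46, 2001.

[15] T. Chen, B. Francis. *Optimal Sampled-Data Control Systems*. Springer, 1995.

[16] E. Hairer, G. Wanner. *Solving Ordinary Differential Equations II*, 2nd ed. Springer, 1996.

[17] E. Priola, J. Zabczyk. Null controllability with vanishing energy. *SIAM J. Control Optim.* 42, 2003.

[18] E. M. Chirka. *Complex Analytic Sets*. Kluwer, 1989.
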